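\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[$\lambda$-Exponential Families and the Porous Medium Equation]{$\lambda$-Exponential Families and the Porous Medium Equation: Rigidity and Maximal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $q$-Gaussian densities, where $q = 1-\lambda$, form a $\lambda$-exponential family which is preserved by the porous medium equation $\partial_t\rho = \nabla\cdot(\rho^{\lambda}\nabla\rho)$. Wong and Zhang proposed this equation as an application of their $\lambda$-duality, in which the statistics and the reference measure are arbitrary. In this paper, we determine how much this freedom can give. For $\lambda > -\min\{1,2/n\}$, $\lambda\neq 0$, we show that a solution of mass one on $\R^n$ which stays in a finite-dimensional $\kappa$-exponential family from some time on, for any real $\kappa$, is $q$-Gaussian from that time on. Thus every other solution needs infinitely many statistics. When $\lambda<0$, a bounded time interval suffices. In the same range of $\lambda$, we classify the invariant $\lambda$-exponential families in terms of Jordan algebras. Finally, for every $\lambda \neq 0$ and every connected domain, we find the largest dimension of a smooth $\lambda$-exponential family which is preserved up to normalization. It is $n(n+3)/2$, except that it is larger by $n+1$ when $\lambda=-4/(n+2)$ and by $1$ when $(n,\lambda)=(1,-3/2)$.
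\end{abstract}

\keywords{$\lambda$-exponential family, $q$-Gaussian distribution, porous medium equation, fast diffusion, invariant subspace, Jordan algebra, information geometry.}

\maketitle

\section{Introduction}
\subsection{Background}
Deformed exponential families describe power laws and compactly supported distributions by finitely many parameters. Given $\lambda\neq0$, a reference measure $h(x)\,\mathrm{d}x$ on $\R^n$ and statistics $F=(F_1,\ldots,F_d)$, the {\it $\lambda$-exponential family} of Wong and Zhang \cite{WZ} consists of the Lebesgue densities
\begin{equation}\label{eqn:family}
p_\vartheta(x) = h(x)\,[1+\lambda\vartheta\cdot F(x)]_+^{1/\lambda}\,e^{-\varphi_\lambda(\vartheta)}.
\end{equation}
The value $\lambda=0$ stands for the ordinary exponential family. For $q=1-\lambda>0$ and under regularity conditions, the $\lambda$-duality of \cite{WZ} pairs the potential $\varphi_\lambda$ with the R\'enyi entropy of order $q$. It asks for no particular form of $h$ or $F$.

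The first application proposed in \cite[Section 7]{WZ} is the {\it porous medium equation}
\begin{equation}\label{eqn:PME}
\partial_t\rho = \nabla\cdot(\rho^\lambda\nabla\rho).
\end{equation}
When $m=1+\lambda>0$ it reads $\partial_t\rho=\Delta\rho^m/m$, and for $\lambda<0$ it is also called the fast diffusion equation. The motivation comes from the {\it $q$-Gaussian densities}, defined for $\lambda>-2/n$ by
\begin{equation}\label{eqn:qG}
g_{\mu,\Sigma}(x)=\frac{1}{Z\sqrt{\det\Sigma}}\Big[1-\frac\lambda2(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big]_+^{1/\lambda},
\end{equation}
where $\Sigma$ is positive definite and $Z=Z(n,\lambda)$. They are preserved by \eqref{eqn:PME}. Ohara and Wada \cite{OW} studied this invariant manifold by information geometry, and Takatsu \cite{T} by Wasserstein geometry. It is natural to hope that other choices of $h$ and $F$, or of the deformation parameter, give exact finite-dimensional descriptions of other solutions.

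The closest earlier results belong to the method of {\it invariant subspaces} \cite{G,GS}. There one looks for finite-dimensional linear spaces in which the {\it pressure} $v=\rho^\lambda$ can evolve. The quadratic polynomials form such a space for every $\lambda$. King \cite{K1,K2} found quartic pressures for $\lambda=-4/(n+2)$, and cubic ones for $n=1$ and $\lambda=-3/2$. For $n=1$, Svirshchevskii's theorem on maximal dimension shows that an invariant subspace has dimension at most five \cite[Chapter 2]{GS}. For $n\geq2$ many examples are known \cite[Chapter 6]{GS}, but we know of no earlier upper bound. Nor do we know of a classification of the individual solutions whose pressures span a finite-dimensional space. Such a span is not invariant a priori.

\subsection{Outline}
Section \ref{sec:PME} collects the facts about \eqref{eqn:PME} that we use. Our main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:single}. Let $\lambda>-\min\{1,2/n\}$, $\lambda\neq0$, and consider a single solution of mass one on $\R^n$. Suppose that for all $t\geq t_0$ it lies in one $\kappa$-exponential family, where $\kappa\in\R$ is arbitrary and $h$ and $F$ are merely measurable. We show that $\kappa$ is a positive integer multiple of $\lambda$, and that the solution is $q$-Gaussian for $t\geq t_0$.

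The proof compares two limits. As $t\to\infty$, a non-polynomial part of the pressure would produce a non-polynomial function which satisfies a differential equation with constant coefficients. As $|x|\to\infty$, the high derivatives of that function decay fast enough to be square integrable. The Fourier transform shows that the two properties are incompatible. When $\lambda>0$, we obtain the decay by continuing the pressure past the free boundary, where it describes a second solution running backwards in time.

Section \ref{sec:invariant} treats families which are preserved as a whole. In the above range of $\lambda$ we list them all (Theorem \ref{thm:Jordan}). We then allow any $\lambda\neq0$, any connected domain and loss of mass, and find the exact maximum of $d$ for smooth $h>0$ and $F$ (Theorem \ref{thm:dimension}). Section \ref{sec:conclusion} summarizes the results and states what remains open.

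\section{The porous medium equation and its pressure}\label{sec:PME}
\subsection{Review of the Cauchy problem}
For smooth functions $u$ and $w$, define the commutative product
\begin{equation}\label{eqn:star}
u\star w=\frac12(u\Delta w+w\Delta u)+\frac1\lambda\nabla u\cdot\nabla w.
\end{equation}
Where $\rho$ is smooth and positive, \eqref{eqn:PME} is equivalent to the {\it pressure equation}
\begin{equation}\label{eqn:pressure}
\partial_t v=v\star v=v\Delta v+\frac1\lambda|\nabla v|^2,\qquad v=\rho^\lambda.
\end{equation}

\begin{assumption}[Range of $\lambda$]\label{ass:range}
Until the end of Section \ref{sec:Jordan}, we assume that $\lambda>-\min\{1,2/n\}$ and $\lambda\neq0$. We write $\beta=1/(n\lambda+2)>0$.
\end{assumption}

By a {\it solution} we mean a non-negative distributional solution $\rho\in C([0,\infty);L^1(\R^n))$ of $\partial_t\rho=\Delta\rho^m/m$ which is bounded for $t\geq\epsilon$, for each $\epsilon>0$, and such that $\rho(0)$ is a probability density. We use the following known results.

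\begin{itemize}
\item[(P1)] Each initial density has exactly one solution, and uniqueness also holds on bounded time intervals. Mass is conserved. For $t>0$ the solution is continuous, and it is smooth where it is positive. If $\rho(x,t)>0$, then $\rho(x,t')>0$ for $t'>t$. If $\lambda<0$, then $\rho>0$ everywhere for $t>0$. See \cite{HP,V07}.
\item[(P2)] As $t\to\infty$, we have $t^{n\beta}\rho(t^\beta y,t)\to g_*(y)$ locally uniformly in $y$. Here $g_*=g_{0,\sigma I}$, with $\sigma=\sigma(n,\lambda)>0$, is the Barenblatt profile. See \cite{FK,V03}.
\item[(P3)] Suppose a smooth solution of \eqref{eqn:pressure} on a parabolic cylinder lies between two positive constants. Then each spatial derivative is bounded on any smaller cylinder, in terms of its order, $n$, $\lambda$, the two constants and the cylinders. This is interior regularity for the uniformly parabolic equation \eqref{eqn:PME}; see \cite{LSU}.
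\item[(P4)] If $\lambda<0$, then $\Delta v\leq n\beta|\lambda|/t$ and $\partial_tv\geq -v/t$. See \cite{AB,BC}.
\item[(P5)] Let $\lambda>0$, and let $\widetilde\rho$ be any continuous non-negative distributional solution on $\R^n\times(s_0,s_1)$, possibly of infinite mass. Then $\widetilde\rho(x,s)^\lambda\leq C_s(1+|x|^2)$ for each $s\in(s_0,s_1)$. See \cite{AC,DK} and \cite[Chapter 13]{V07}.
\end{itemize}

For $r>0$, write $r^{[\kappa]}=r^\kappa$ if $\kappa\neq0$, and $r^{[0]}=\log r$. The functions $R^{n\beta}\rho(R^\beta y,Rs)$ solve \eqref{eqn:PME}. Applying (P3) to them, we see that the convergence in (P2) holds with all derivatives near $y=0$. Consequently, $\rho(t)$ is positive on any given ball for large $t$, and
\begin{equation}\label{eqn:asymptotics}
t^{n\beta\kappa+|\alpha|\beta}\,\partial^\alpha\rho^{[\kappa]}(x,t)\longrightarrow\partial^\alpha g_*^{[\kappa]}(0)\quad\text{locally uniformly in }x.
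\end{equation}
Here $\alpha$ is any multi-index, with $\alpha\neq0$ if $\kappa=0$. In particular, since $n\beta\lambda+2\beta=1$,
\begin{equation}\label{eqn:flatten}
\frac{v(x,t)}{v(0,t)}\to1,\qquad t\,\nabla^2v(x,t)\to-\gamma I,\qquad\int^\infty v(0,t)\,\mathrm{d}t=\infty,
\end{equation}
where $\gamma\neq0$ has the sign of $\lambda$.

\subsection{Pressures which change sign}
\begin{lemma}\label{lem:positive.part}
Let $\lambda>0$, and let $u$ be a smooth real-valued solution of \eqref{eqn:pressure} on $\R^n\times(s_0,s_1)$. Then $u_+^{1/\lambda}$ is a distributional solution of \eqref{eqn:PME}.
\end{lemma}
\begin{proof}
Let $\psi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $H(u)=\psi(u/\epsilon)u_+^{1/\lambda}$. Then
\[
\partial_tH(u)-\frac1\lambda\nabla\cdot(H(u)\nabla u)=\Big(uH'(u)-\frac1\lambda H(u)\Big)\Delta u=\frac u\epsilon\psi'\Big(\frac u\epsilon\Big)u_+^{1/\lambda}\Delta u.
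\]
The right hand side tends to $0$ locally uniformly as $\epsilon\downarrow0$. It remains to note that $\lambda^{-1}u_+^{1/\lambda}\nabla u=\nabla u_+^{m/\lambda}/m$.
\end{proof}

\begin{example}[$q$-Gaussian solutions]\label{ex:qG}
We recall the known solutions \cite{DM,K2,OW,T}. Let $a=(Z\sqrt{\det\Sigma})^{-\lambda}$, and consider the polynomial $u=a(1-\frac\lambda2(x-\mu)^\top\Sigma^{-1}(x-\mu))$. Substitution shows that $u$ solves \eqref{eqn:pressure} when
\begin{equation}\label{eqn:Sigma}
\dot\mu=0,\qquad\dot\Sigma=2aI.
\end{equation}
This system has a solution for all positive times, because $-n\lambda/2<1$, and also for small negative times. Using Lemma \ref{lem:positive.part} when $\lambda>0$, we see that $g_{\mu,\Sigma(t)}$ solves \eqref{eqn:PME}. Its positivity set does not decrease with $t$.
\end{example}

\subsection{Sets of finite $\kappa$-dimension}
The following definition isolates the only property of \eqref{eqn:family} that our main theorem needs.

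\begin{definition}[Finite $\kappa$-dimension]\label{def:finite}
Let $\kappa\in\R$. A set of probability densities has finite $\kappa$-dimension if there is a finite-dimensional space $\mathcal{W}$ of measurable real functions with the following property. For each density $p$ in the set there is $w\in\mathcal{W}$ such that
\[
p^\kappa=w_+\text{ a.e.}\quad(\text{if }\kappa>0),\qquad p^{[\kappa]}=w\text{ a.e.~on }\{p>0\}\quad(\text{if }\kappa\leq0).
\]
\end{definition}

A $\kappa$-exponential family has this property, with $\mathcal W=\spn\{h^\kappa,h^\kappa F_1,\ldots,h^\kappa F_d\}$ if $\kappa\neq0$ and $\mathcal W=\spn\{\log h,1,F_1,\ldots,F_d\}$ if $\kappa=0$. (We set $h^{[\kappa]}=0$ where $h=0$.) So do mixture families, with $\kappa=1$, and the $\alpha$- and $\lambda$-mixture families of \cite[Section 4]{WZ}, with the corresponding exponents.

\begin{lemma}[Reduction to an ordinary differential equation]\label{lem:ODE}
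Let $\mathcal A$ be a finite-dimensional affine space of smooth functions on an open set $O$. There is a real analytic vector field $X$, defined on an open subset of $\mathcal A$ containing all elements of the form $p^{[\kappa]}$ with $p>0$, with the following property. If $\rho$ is smooth and positive, solves \eqref{eqn:PME} on $O$ during a time interval, and $z(t)=\rho(t)^{[\kappa]}\in\mathcal A$ throughout, then $\dot z=X(z)$.
\end{lemma}
\begin{proof}
Choose points $x_i\in O$ such that the values $z(x_i)$ are affine coordinates on $\mathcal A$. Then $\nabla z(x_i)$ and $\Delta z(x_i)$ are affine functions of these coordinates. Equation \eqref{eqn:PME} expresses $\partial_tz(x_i)$ as an analytic function of $z(x_i)$, $\nabla z(x_i)$ and $\Delta z(x_i)$, where $z(x_i)>0$ is required if $\kappa\neq0$. This defines $X$.
\end{proof}

\section{Solutions which stay in a deformed exponential family}\label{sec:single}
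In this section we prove the following theorem. It concerns one solution, and the family containing it need not be invariant.

\begin{theorem}[Rigidity of the $q$-Gaussian solutions]\label{thm:main}
Under Assumption \ref{ass:range}, let $\rho$ be a solution, and let $\kappa\in\R$ and $t_0\geq0$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\{\rho(t):t\geq t_0\}$ has finite $\kappa$-dimension;
\item[(ii)] $\lambda<0$, and $\{\rho(t):t_0\leq t\leq t_1\}$ has finite $\kappa$-dimension for some $t_1>t_0$.
\end{itemize}
Then $\kappa/\lambda$ is a positive integer, and $\rho(t)$ is a $q$-Gaussian density \eqref{eqn:qG} for every $t\geq t_0$.
\end{theorem}

\begin{example}[Two separated masses]\label{ex:two}
Condition (ii) is not enough when $\lambda>0$. If $\rho$ solves \eqref{eqn:PME}, so does $\frac12\rho(x,2^{-\lambda}t)$. Add two $q$-Gaussian solutions rescaled in this way, supported in opposite open half-spaces. Until a support reaches the dividing hyperplane, the sum is a solution. It is not $q$-Gaussian, yet its pressure is the positive part of a function which is quadratic on each half-space.
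\end{example}

In the next three subsections we assume (i). For each $t\geq t_0$ we fix an element $w(t)\in\mathcal W$ which represents $\rho(t)$.

\subsection{Linking to the pressure}
The spaces $\spn\{w(t):t\geq T\}$ decrease with $T$, so they equal one space $\mathcal W_\infty$ for all large $T$. On any given ball, $w(t)=\rho(t)^{[\kappa]}$ a.e.~for large $t$. Hence we may regard $\mathcal W_\infty$ as a space of smooth functions on $\R^n$. Choose a basis $e_0,\ldots,e_N$ and points $x_0,\ldots,x_N$ with $e_i(x_l)=\delta_{il}$. For some $T>0$, the density $\rho(t)$ is positive on a ball containing these points for all $t\geq T$, and
\begin{equation}\label{eqn:interpolation}
w(x,t)=\sum_{i=0}^N\rho(x_i,t)^{[\kappa]}e_i(x),\qquad t\geq T.
\end{equation}
By continuity, the identities in Definition \ref{def:finite} hold without exceptional null sets for $t\geq T$.

\begin{lemma}\label{lem:integer}
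The ratio $j=\kappa/\lambda$ is a positive integer.
\end{lemma}
\begin{proof}
Near $0$, the function $g_*^{[\kappa]}$ is a multiple of $(1-\lambda|y|^2/(2\sigma))^{\kappa/\lambda}$. If $\kappa=0$, it is $\lambda^{-1}\log(1-\lambda|y|^2/(2\sigma))$ plus a constant. Suppose that $\kappa/\lambda$ is not a positive integer. Then $\partial_1^{2k}g_*^{[\kappa]}(0)\neq0$ for all $k\geq1$. By \eqref{eqn:asymptotics}, the functions $t\mapsto\partial_1^{2k}w(0,t)$ are asymptotic to nonzero multiples of distinct powers of $t$. They are therefore linearly independent, which contradicts \eqref{eqn:interpolation}.
\end{proof}

Thus $w=v^j$ where $\rho>0$. To take the $j$-th root we need an algebraic fact, whose proof is in the Appendix.

\begin{lemma}\label{lem:roots}
Let $K=\R(b_0,\ldots,b_N)$ be a finitely generated field extension of $\R$, and let $j\geq1$. The elements $u\in K$ with $u^j\in\spn_\R\{b_0^j,\ldots,b_N^j\}$ span a finite-dimensional real vector space.
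\end{lemma}

\begin{lemma}[Continuation of the pressure]\label{lem:continuation}
There is a smooth solution $u$ of \eqref{eqn:pressure} on $\R^n\times(T,\infty)$ with $v=u_+$. Moreover, the space $W=\spn\{u(t):t\in\mathcal I\}$ is finite-dimensional, and is the same for all non-empty open intervals $\mathcal I\subset(T,\infty)$.
\end{lemma}
\begin{proof}
Put $b_i(t)=v(x_i,t)>0$, so that $w=\sum_ib_i^je_i$. By Lemma \ref{lem:ODE}, the $b_i$ are analytic on $(T,\infty)$. Let $K$ be the field of meromorphic functions on $(T,\infty)$ which they generate over $\R$. Where $\rho>0$, equation \eqref{eqn:pressure} gives
\begin{equation}\label{eqn:w}
w\,\partial_tw=v\,(w\Delta w+c|\nabla w|^2),\qquad c=\frac{\lambda^{-1}+1-j}{j}.
\end{equation}
Evaluating at $x_i$, we see that $\dot b_i\in K$.

Fix $x\in\R^n$. As functions of $t$, both $w\partial_tw$ and the bracket in \eqref{eqn:w} belong to $K$. By (P1) and (P2), the times $t>T$ with $\rho(x,t)>0$ form a half-line, and $\rho(x,t)\to0$. So $w\partial_tw$ does not vanish identically on this half-line, and neither does the bracket. Let $u_x\in K$ be their quotient. It equals $v(x,\cdot)$ on the half-line. Hence $u_x^j=w(x,\cdot)$ in $K$, and $u_x$ has no poles. Define $u(x,t)=u_x(t)$. Where $\rho>0$ we have $u=v$. Where $\rho=0$, which requires $\lambda>0$, we have $u^j=w\leq0$ and so $u\leq0$. Thus $v=u_+$.

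By Lemma \ref{lem:roots}, the functions $u_x$ span a finite-dimensional space. With a basis $c_1,\ldots,c_r$ of it, write $u(x,t)=\sum_lc_l(t)f_l(x)$. The $c_l$ are analytic, so they are linearly independent on every interval $\mathcal I$. It follows that $\spn\{u(t):t\in\mathcal I\}=\spn\{f_1,\ldots,f_r\}$. On any ball, $u(t)=v(t)$ is smooth for large $t$, so the $f_l$ are smooth. Finally, for each $x$ the identity $\partial_tu=u\star u$ holds for large $t$. By analyticity in $t$, it holds for all $t>T$.
\end{proof}

\subsection{Behaviour at spatial infinity}
Fix a norm $\|\cdot\|$ on $W$. For $\lambda>0$, the next proof uses the symmetry $u(x,t)\mapsto-u(x,-t)$ of \eqref{eqn:pressure}. Denzler and McCann \cite{DM} used this symmetry to construct focusing solutions from quadratic pressures.

\begin{lemma}\label{lem:infinity}
Every $f\in W$ satisfies $|f(x)|\leq C\|f\|(1+|x|^2)$. Moreover, $\partial^\alpha f\in L^2(\R^n)$ whenever $|\alpha|$ is large enough.
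\end{lemma}
\begin{proof}
It suffices to prove both statements for a spanning set of $W$.

First let $\lambda<0$, so that $u=v$. By \eqref{eqn:pressure} and (P4),
\begin{equation}\label{eqn:Harnack}
|\partial_tv|\leq Cv/t,\qquad|\nabla v|^2=|\lambda|(v\Delta v-\partial_tv)\leq Cv/t.
\end{equation}
So $\sqrt{v(t)}$ is Lipschitz, which gives the growth bound. Fix $t$, and for $x\in\R^n$ put $R=\sqrt{v(x,t)}$. The function $(y,s)\mapsto R^{-2}v(x+Ry,s)$ solves \eqref{eqn:pressure}. By \eqref{eqn:Harnack}, it lies between two positive constants for $|y|\leq\epsilon$ and $t/2\leq s\leq t$, where $\epsilon$ and the constants do not depend on $x$. By (P3),
\[
|\partial^\alpha v(x,t)|\leq C_\alpha R^{2-|\alpha|}=C_\alpha\,\rho(x,t)^{|\lambda|(|\alpha|-2)/2}.
\]
Since $\rho(t)\in L^1\cap L^\infty$, this is square integrable when $|\lambda|(|\alpha|-2)\geq1$.

Now let $\lambda>0$. The function $-u(x,-s)$ solves \eqref{eqn:pressure} for $s<-T$. By Lemma \ref{lem:positive.part} and (P5), we have $-u(x,t)\leq C_t(1+|x|^2)$. Since $u(t)_+=v(t)$ is bounded, the growth bound follows.

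Next we show that $u$ does grow quadratically. By \eqref{eqn:flatten}, $t\nabla^2u(t)\to-\gamma I$ in the finite-dimensional space $\nabla^2W$. Let $S$ be a linear right inverse of $\nabla^2:W\to\nabla^2W$, and put $f_t=S(t\nabla^2u(t)+\gamma I)$. Then $\|f_t\|\to0$ and
\[
t\,u(x,t)=-\frac\gamma2|x|^2+\ell_t(x)+f_t(x),
\]
where $\ell_t$ is affine and depends continuously on $t$. Apply the growth bound to $f_t$. We obtain a bounded open interval $\mathcal I$ of large times, and constants $c,C,R_0>0$, such that
\[
c|x|^2\leq-u(x,t)\leq C|x|^2,\qquad t\in\mathcal I,\quad|x|\geq R_0.
\]
For $R=|x|\geq2R_0$, apply (P3) to $(y,s)\mapsto-R^{-2}u(x+Ry,-s)$ on $|y|\leq\frac12$, $-s\in\mathcal I$. This gives $|\partial^\alpha u(x,t)|\leq C_{\alpha,t}|x|^{2-|\alpha|}$ for $t\in\mathcal I$. Hence $\partial^\alpha u(t)\in L^2$ when $|\alpha|>2+n/2$. These $u(t)$ span $W$.
\end{proof}

\subsection{Behaviour at large times}
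\begin{lemma}\label{lem:polynomial}
The space $W$ consists of polynomials of degree at most two, and $\rho(t)$ is $q$-Gaussian for all large $t$.
\end{lemma}
\begin{proof}
Write $W=W'\oplus W''$, where $W'$ consists of the polynomials in $W$. Suppose that $W''\neq0$. Let $\omega(t)$ be the $W''$-component of $u(t)$. By Lemma \ref{lem:continuation}, it does not vanish identically on any interval.

Put $a(t)=u(0,t)$. By \eqref{eqn:flatten}, we have $1\in W$ and $u/a\to1$ in $W$. Write $u/a=1+P+\omega/a$ with $P\in W'$, so that $P\to0$ and $\omega/a\to0$. Let $\pi$ be the quotient map from smooth functions to smooth functions modulo polynomials. The product $\star$ of two polynomials is a polynomial, and $1\star\omega=\frac12\Delta\omega$. So \eqref{eqn:pressure} gives
\begin{equation}\label{eqn:quotient}
\pi\frac{\mathrm d\omega}{\mathrm ds}=\pi\Delta\omega+\pi\big((2P+\omega/a)\star\omega\big),\qquad\mathrm ds=a(t)\,\mathrm dt.
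\end{equation}
By \eqref{eqn:flatten}, the new time $s$ tends to infinity with $t$.

All terms of \eqref{eqn:quotient} lie in a fixed finite-dimensional space, and $\pi$ is injective on $W''$. Hence $\|\mathrm d\omega/\mathrm ds\|\leq C\|\omega\|$ for large $s$, and the last term is $o(\|\omega\|)$. Choose $s_i\to\infty$ with $\omega(s_i)\neq0$. By Gronwall's inequality, the curves $s\mapsto\omega(s_i+s)/\|\omega(s_i)\|$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. A subsequence converges uniformly to a curve $\zeta$ in $W''$ with
\[
\|\zeta(0)\|=1,\qquad\pi\zeta(s)=\pi\zeta(0)+\int_0^s\pi\Delta\zeta(s')\,\mathrm ds'.
\]
It follows that $\zeta$ is smooth. Since $\Delta$ preserves polynomials, induction gives $\pi\zeta^{(l)}=\pi\Delta^l\zeta$ for all $l$.

Let $f=\zeta(0)$. The classes $\pi\Delta^lf$ all lie in the finite-dimensional space $\pi W''$. So there is a nonzero polynomial $\chi$ in one variable such that $\chi(\Delta)f$ is a polynomial. For all $\alpha$ of large enough order, we then have $\chi(\Delta)\partial^\alpha f=0$, and $\partial^\alpha f\in L^2$ by Lemma \ref{lem:infinity}. The symbol $\chi(-|\xi|^2)$ is nonzero almost everywhere, so the Fourier transform gives $\partial^\alpha f=0$. Thus $f$ is a polynomial. This contradicts $f\in W''$ and $\|f\|=1$.

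We conclude that $W$ consists of polynomials. Their degree is at most two by Lemma \ref{lem:infinity}. For large $t$, the matrix $-\lambda\nabla^2u(t)$ is positive definite by \eqref{eqn:flatten}. The probability density $u(t)_+^{1/\lambda}$ therefore has the form \eqref{eqn:qG}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof under condition (i)]
It remains to go back from large times to $t_0$. Let $t_*$ be the infimum of the times $t\geq t_0$ at which $\rho(t)$ is $q$-Gaussian. By Example \ref{ex:qG} and uniqueness, $\rho(t)=g_{\mu,\Sigma(t)}$ for $t>t_*$. As $t\downarrow t_*$, the matrix $\Sigma(t)$ decreases to a positive semidefinite $\Sigma_*$. So $\rho(t_*)$ is the density of $\mu+\Sigma_*^{1/2}Y$, where $Y$ has density $g_{0,I}$. This forces $\Sigma_*$ to be invertible, and $\rho(t_*)=g_{\mu,\Sigma_*}$.

Suppose that $t_*>t_0$. Continue \eqref{eqn:Sigma} slightly backwards from $t_*$. Let $\bar\rho(t)$ be the resulting $q$-Gaussian solution and $\bar u(t)$ its quadratic polynomial. Put $E=\{\rho(t_*)>0\}$, and enlarge $\mathcal W$ by the polynomials of degree at most $2j$. Since $\dim\mathcal W<\infty$, there is an open set $O$ with compact closure in $E$ such that any element of $\mathcal W$ which vanishes a.e.~on $O$ vanishes a.e.~on $E$.

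For $t$ near $t_*$, both $\rho$ and $\bar\rho$ are positive on $O$. Apply Lemma \ref{lem:ODE} to the space of smooth functions on $O$ which agree a.e.~with an element of $\mathcal W$. It shows that $\rho=\bar\rho$ on $O$ for $t$ near $t_*$. Hence $w(t)=\bar u(t)^j$ a.e.~on $O$, and so a.e.~on $E$. For $t<t_*$ we have $\{\bar\rho(t)>0\}\subset E$, so $\rho(t)=\bar\rho(t)$ on $\{\bar\rho(t)>0\}$. Both have mass one, so they are equal everywhere. This contradicts the definition of $t_*$.
\end{proof}

\begin{proof}[Proof under condition (ii)]
We show that (ii) implies (i). Put $z(t)=\rho(t)^{[\kappa]}$, fix $t'\in(t_0,t_1)$, and let $\mathcal A$ be the affine hull of $\{z(t):t'\leq t\leq t_1\}$. It is a finite-dimensional space of smooth functions. Suppose that $z$ leaves $\mathcal A$ after time $t_1$. Since $\mathcal A$ is closed under pointwise limits, there is a largest $t^*$ such that $z(t)\in\mathcal A$ on $[t',t^*]$.

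By \eqref{eqn:Harnack}, which holds for every solution, $|z(t)-z(t^*)|\leq C\rho(t^*)^\kappa$ on $\R^n$ for $t\in[t',t^*]$. These differences span the direction space of $\mathcal A$. Hence, for any norm on that space,
\[
|f-z(t^*)|\leq C\|f-z(t^*)\|\,\rho(t^*)^\kappa,\qquad f\in\mathcal A.
\]
Consider the integral curve through $z(t^*)$ of the vector field in Lemma \ref{lem:ODE}. For $t$ near $t^*$ it has the form $\widetilde\rho(t)^{[\kappa]}$, with $\frac12\rho(t^*)\leq\widetilde\rho(t)\leq2\rho(t^*)$. For $t\leq t^*$ we have $\widetilde\rho=\rho$. At each $x$, the two sides of \eqref{eqn:PME} for $\widetilde\rho$ are analytic in $t$, so $\widetilde\rho$ also solves \eqref{eqn:PME} shortly after $t^*$. It is bounded and continuous in $L^1$, so it equals $\rho$ by (P1). This contradicts the choice of $t^*$.
\end{proof}

\section{Invariant $\lambda$-exponential families}\label{sec:invariant}
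We now consider a whole family \eqref{eqn:family}, where $\vartheta$ ranges over a non-empty open set $\Omega\subset\R^d$. We call
\[
W=\spn\{h^\lambda,h^\lambda F_1,\ldots,h^\lambda F_d\}
\]
its {\it pressure space}, and write $w_\vartheta=e^{-\lambda\varphi_\lambda(\vartheta)}h^\lambda(1+\lambda\vartheta\cdot F)$. The positive multiples of the $w_\vartheta$ fill an open subset of $W$. Since $\star$ is bilinear and symmetric, for smooth $W$ we have
\begin{equation}\label{eqn:closed}
w_\vartheta\star w_\vartheta\in W\text{ for all }\vartheta\in\Omega\quad\Longleftrightarrow\quad W\star W\subset W.
\end{equation}

\subsection{Classification on the whole space}\label{sec:Jordan}
We say that the family is {\it invariant} if the solution starting from any member stays in the family. By a {\it unital Jordan algebra} we mean a linear space $J$ of symmetric $n\times n$ matrices which contains $I$ and is closed under $(A,B)\mapsto AB+BA$. These algebras also describe the Gaussian models which are linear in both the covariance and its inverse \cite{J}.

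\begin{theorem}[Invariant families]\label{thm:Jordan}
Under Assumption \ref{ass:range}, let a $\lambda$-exponential family with measurable $h$ and $F$ be invariant. Then there are $\mu_0\in\R^n$, a unital Jordan algebra $J$, and a subspace $L\subset\R^n$ with $JL\subset L$, such that up to null sets
\begin{equation}\label{eqn:Jordan}
W=\{c+b\cdot(x-\mu_0)+(x-\mu_0)^\top A(x-\mu_0):c\in\R,\ b\in L,\ A\in J\}.
\end{equation}
Each member is a density $g_{\mu,\Sigma}$ with $\mu\in\mu_0+L$ and $\Sigma\in J$. Conversely, each space \eqref{eqn:Jordan} is the pressure space of an invariant family.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, every $p_\vartheta$ is $q$-Gaussian. Let $D$ be the set, of full measure, where all generators of $W$ are approximately continuous. Taking the continuous version of $p_\vartheta$, we have $p_\vartheta^\lambda=(w_\vartheta)_+$ on $D$ for all $\vartheta$. Given a finite subset of $D$, by (P2) some $w_\vartheta$ is positive on it. So is $w_{\vartheta'}$ for $\vartheta'$ near $\vartheta$, and these functions span $W$. Hence each element of $W$ agrees with a polynomial of degree at most two on each finite subset of $D$. Some finite subset of $D$ determines such polynomials, so we may identify $W$ with a space of them.

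The polynomials of Example \ref{ex:qG} starting from $w_\vartheta$ stay in $W$. Differentiating at $t=0$ gives \eqref{eqn:closed}. Letting $t\to\infty$ gives $1\in W$. Since elements of $W$ have constant Laplacian, $W$ is closed under $(f,f')\mapsto\nabla f\cdot\nabla f'$. Write $(A,b)$ for $\frac12x^\top Ax+b\cdot x$ modulo constants. This operation becomes
\[
(A,b),\ (A',b')\ \longmapsto\ (AA'+A'A,\ Ab'+A'b).
\]
So the Hessians form a Jordan algebra $J$. It contains an invertible matrix, and hence contains $I$ by the Cayley--Hamilton theorem. Move the origin to a point $\mu_0$ for which $(I,0)\in W$. The product of $(I,0)$ and $(A,b)$ is $(2A,b)$. Thus $(A,0)$ and $(0,b)$ belong to $W$ whenever $(A,b)$ does. This proves \eqref{eqn:Jordan}, and the product of $(A,0)$ and $(0,b)$ gives $JL\subset L$. The description of the members follows because $J$ contains the inverses of its invertible elements.

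For the converse, take $h=1$, and let $F$ be a basis of the functions in \eqref{eqn:Jordan} which vanish at $\mu_0$. The densities $g_{\mu,\Sigma}$ with $\mu\in\mu_0+L$, $\Sigma\in J$ and $g_{\mu,\Sigma}(\mu_0)>0$ correspond to an open set of parameters. By \eqref{eqn:Sigma}, they form an invariant family.
\end{proof}

\begin{remark}[Dual coordinates]
The dual variable of the $\lambda$-duality is the escort expectation of $F$ \cite[Section 3.2]{WZ}. For the families just constructed and for fixed $\mu$, it is an affine function of $\Sigma$. By \eqref{eqn:Sigma}, solutions therefore move on straight lines in this variable. This parallels the description by ordinary moments in \cite{OW}.
\end{remark}

\subsection{Maximal dimension on an arbitrary domain}
From now on $\lambda\neq0$ is arbitrary. Let $U\subset\R^n$ be open and connected, let $h>0$ and $F$ be smooth on $U$, and let $1,F_1,\ldots,F_d$ be linearly independent. Thus $\dim W=d+1$. We say that the family is {\it preserved up to normalization} if $W\star W\subset W$. By \eqref{eqn:pressure} and \eqref{eqn:closed}, this means that the equation is tangent to the cone over the family. No boundary condition is imposed, and mass need not be conserved.

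\begin{theorem}[Maximal dimension]\label{thm:dimension}
If such a family is preserved up to normalization, then
\begin{equation}\label{eqn:dmax}
d\leq\frac{n(n+3)}2+\begin{cases}n+1&\text{if }\lambda=-4/(n+2),\\1&\text{if }n=1\text{ and }\lambda=-3/2,\\0&\text{otherwise.}\end{cases}
\end{equation}
The bound is attained for every $n$ and $\lambda$, on any bounded $U$. If $\lambda>0$, equality holds only when $W$ is the space of polynomials of degree at most two.
\end{theorem}

The two exceptional exponents come from the following lemma, which is proved in the Appendix.

\begin{lemma}[Null polynomials]\label{lem:null}
Call a real polynomial $u$ null if $u\star u=0$.
\begin{itemize}
\item[(i)] A linear space of null polynomials has dimension at most one.
\item[(ii)] For $k\geq2$, the polynomial $x_1^k$ is null if and only if $\lambda=-k/(k-1)$. A null cubic form is the cube of a linear form.
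\item[(iii)] Let $u\neq0$ be a null quartic form such that $u\star\partial_i\partial_lu\in\R u$ for all $i,l$. Then there is an orthogonal splitting $x=(x',x'')\in\R^k\times\R^{n-k}$, with $1\leq k\leq n$, such that $u$ is a multiple of $|x'|^4$ and $\lambda=-4/(k+2)$.
\end{itemize}
\end{lemma}

When $x'\in\R^k$ and $\lambda=-4/(k+2)$, definition \eqref{eqn:star} gives
\begin{equation}\label{eqn:quartic.product}
|x'|^4\star w=\frac12|x'|^2\Big(|x'|^2\Delta w+2(k+2)(2w-x'\cdot\nabla w)\Big).
\end{equation}

\begin{example}[The extremal spaces]\label{ex:King}
These spaces are known \cite{GS,K1,K2}; we check that they are closed under $\star$. This is clear for the polynomials of degree at most two. For $n=1$ and $\lambda=-3/2$, it holds for the polynomials of degree at most three because $x^3$ is null. For $\lambda=-4/(n+2)$, consider
\[
W=\spn\{1,\ x_i,\ x_ix_l,\ x_i|x|^2,\ |x|^4\}.
\]
By \eqref{eqn:quartic.product} with $k=n$, we have $|x|^4\star W\subset W$. Each $\partial_i$ preserves $W$ and is a derivation of $\star$, so $(\partial_i|x|^4)\star W\subset W$ as well. Thus $W\star W\subset W$.

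In the last case, the solution of \eqref{eqn:pressure} in $W$ starting from $1+|x|^4$ stays positive and of degree four for a short time. The corresponding $\rho$ decays like $|x|^{-n-2}$ and is integrable. So Theorem \ref{thm:main}(ii) does not extend to normalized solutions for all $\lambda<0$. For $n=2$, this example lies at the endpoint of the range in Assumption \ref{ass:range}.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
Attainment follows from Example \ref{ex:King}, with $h=1$ and $\vartheta$ near $0$. For the bound, we pass to leading Taylor terms at a generic point, as one does for Lie algebras of vector fields \cite{GuS}.

Let $f_0=h^\lambda,f_1,\ldots,f_d$ be a basis of $W$. Since $f_0>0$, the relations $f_0\star f_i\in W$ express each $\Delta f_i$ as an analytic function of the $f_l$ and $\nabla f_l$. Smooth solutions of analytic elliptic systems are analytic \cite{M}, so $W$ consists of analytic functions.

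Let $W_k(x)$ be the space of elements of $W$ whose derivatives of order less than $k$ vanish at $x$. It is zero for large $k$, and its dimension is upper semicontinuous in $x$. Hence there is a non-empty open set $U'$ on which all these dimensions are constant. There the $W_k(x)$ form smooth vector bundles. Put the origin at a point of $U'$, and let $G_k$ be the space of Taylor terms of degree $k$ of the elements of $W_k(0)$. We claim that
\begin{equation}\label{eqn:graded}
\dim W=\sum_k\dim G_k,\qquad G_k\star G_l\subset G_{k+l-2},\qquad\partial_iG_k\subset G_{k-1},
\end{equation}
where $G_k=0$ for $k<0$. The first identity holds because $G_k\cong W_k(0)/W_{k+1}(0)$. The second follows by taking lowest order terms in $W\star W\subset W$. For the third, extend $w^0\in W_k(0)$ to a smooth section $y\mapsto w^y\in W_k(y)$. Differentiate the identities $(\partial^\alpha w^y)(y)=0$, $|\alpha|<k$, with respect to $y_i$ at $0$. This shows that the element $\partial w^y/\partial y_i|_{y=0}$ of $W$ has the same Taylor polynomial of order $k-1$ as $-\partial_iw^0$.

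Let $r$ be the largest index with $G_r\neq0$. If $r\leq2$, then $\dim W\leq(n+1)(n+2)/2$, that is, $d\leq n(n+3)/2$. If $r\geq3$, then $G_r\star G_r\subset G_{2r-2}=0$. By Lemma \ref{lem:null}(i), $G_r=\R u$ for a null form $u$. There are three cases.

Suppose $r\geq5$. Then $2r-4>r$, so $G_{r-1}$ is also null and has dimension at most one. All partial derivatives of $u$ are proportional, so after a rotation $u$ is a multiple of $x_1^r$. Then both $x_1^r$ and $x_1^{r-1}$ are null, which Lemma \ref{lem:null}(ii) excludes.

Suppose $r=3$. Then $\lambda=-3/2$, and we may take $u=x_1^3$. We have
\[
u\star w=\tfrac12x_1^3\Delta w+x_1(3w-2x_1\partial_1w).
\]
From $u\star G_2\subset\R u$ we get $G_2\subset\R x_1^2$. From $u\star G_1\subset G_2$ we then get $G_1\subset\R x_1$. Hence $d\leq3$, which implies \eqref{eqn:dmax}.

Suppose $r=4$. By \eqref{eqn:graded}, Lemma \ref{lem:null}(iii) applies. So $\lambda=-4/(k+2)$, and we may take $u=|x'|^4$. For $w\in G_2$, formula \eqref{eqn:quartic.product} shows that $2w-x'\cdot\nabla w\in\R|x'|^2$. This forces $w$ to depend only on $x'$. An element $w\in G_3$ has its derivatives in $G_2$, so it also depends only on $x'$. The relation $u\star w=0$ then reads $2(k+2)w=|x'|^2\Delta w$, whence $\dim G_3\leq k$. Finally, $u\star G_1\subset G_3$ shows that the elements of $G_1$ depend only on $x'$. Adding up,
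\[
d\leq\frac{k(k+3)}2+k+1.
\]
For $k=n$ this is the first line of \eqref{eqn:dmax}. For $k<n$ it is smaller than $n(n+3)/2$.

It remains to treat equality when $\lambda>0$. Then $r=2$, $W_3(0)=0$, and $G_2$ contains all quadratic forms. Consider
\[
\mathcal Tf=|x|^2\star f=\tfrac12|x|^2\Delta f+nf+\tfrac2\lambda x\cdot\nabla f.
\]
By the decomposition into spherical harmonics, $|x|^2\Delta$ has non-negative eigenvalues on forms of degree $k$. So the eigenvalues of $\mathcal T$ on these forms are at least $n+2k/\lambda$.

Take $w\in W_2(0)$ with leading term $|x|^2$. Then $w\star w-(2n+4/\lambda)w\in W_3(0)=0$. The lowest nonzero Taylor term of $w-|x|^2$ would have degree at least three and be an eigenvector of $\mathcal T$ with eigenvalue $n+2/\lambda$. This is impossible, so $|x|^2\in W$. Since the origin was any point of $U'$, all affine functions belong to $W$. Next, let $w\in W_2(0)$ have a harmonic leading term. Then $\mathcal Tw-(n+4/\lambda)w\in W_3(0)=0$, and for the same reason $w$ has no terms of degree three or more. Thus $W$ contains all polynomials of degree at most two, and by dimension nothing else.
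\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined the extent to which the families of \cite{WZ} describe the porous medium equation exactly. For probability solutions on $\R^n$ with $\lambda>-\min\{1,2/n\}$, $\lambda\neq0$, no choice of statistics, reference measure or deformation parameter captures a whole trajectory other than a $q$-Gaussian one. Table \ref{tab:summary} lists the largest families which are preserved up to normalization, for all $\lambda\neq0$.

\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Exponent}&{\bf Largest $d$}&{\bf Statistics attaining it}\\\hline
$\lambda=-4/(n+2)$&$n(n+3)/2+n+1$&$x_i,\ x_ix_l,\ x_i|x|^2,\ |x|^4$\\\hline
$\lambda=-3/2$, $n=1$&$3$&$x,\ x^2,\ x^3$\\\hline
all other cases&$n(n+3)/2$&$x_i,\ x_ix_l$\\\hline
\end{tabular}
\medskip
\caption{The sharp bounds of Theorem \ref{thm:dimension}.}\label{tab:summary}
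\end{table}

Several questions remain. Our results concern exact representations, and give no rate for approximating a solution by families of growing dimension. We have not treated equations with a confining potential. For $\lambda>0$, we do not know whether a bounded time interval suffices in Theorem \ref{thm:main} when the positivity set is connected, a condition which excludes Example \ref{ex:two}.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:roots}]
Let $s$ be an indeterminate, and let $\mathcal R=\R[s,sb_0,\ldots,sb_N]\subset K[s]$. This is a finitely generated domain over $\R$ with fraction field $K(s)$. Its elements have real constant terms. If $u$ is as in the statement, then $(su)^j\in\mathcal R$, so $su$ lies in the integral closure of $\mathcal R$ in $K(s)$. By Noether's theorem \cite[Corollary 13.13]{E}, this closure is a finitely generated $\mathcal R$-module. Since $\mathcal R$ is Noetherian, the submodule generated by all such $su$ is generated by finitely many of them, say $su_1,\ldots,su_r$. So each $u$ satisfies $su=\sum_lP_l(s)\,su_l$ with $P_l\in\mathcal R$. Dividing by $s$ and putting $s=0$ gives $u=\sum_lP_l(0)u_l$, where $P_l(0)\in\R$.
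\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:null}]
Put $\delta=-2/\lambda$. A null polynomial satisfies
\begin{equation*}\tag{A}
2u\Delta u=\delta|\nabla u|^2,
\end{equation*}
so its gradient vanishes at each of its real zeros.

(i) Let $u_1$ and $u_2$ be linearly independent. Choose a point where $u_2\neq0$ and $\nabla(u_1/u_2)\neq0$. Some $u_1-cu_2$ vanishes at that point with nonzero gradient, and so is not null.

(ii) The first claim follows from $x_1^k\star x_1^k=(k(k-1)+k^2/\lambda)x_1^{2k-2}$. Let $u\neq0$ be a null cubic form. Choose coordinates $x=(s,y)\in\R\times\R^{n-1}$ in which the coefficient $c$ of $s^3$ is nonzero. For each $y$, all real roots of the cubic $s\mapsto u(s,y)$ are multiple. Hence $u=c(s-s_0(y))^3$. The coefficient of $s^2$ shows that $s_0$ is linear.

(iii) After multiplying by a nonzero constant and rotating, we may assume that the maximum of $u$ on the unit sphere is $1$ and is attained at $(s,y)=(1,0)$. Then
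\[
u=s^4+s^2\,y^\top Ay+s\,C(y)+D(y),
\]
where $A$ is symmetric, $C$ is a cubic form and $D$ is a quartic form. Comparing the coefficients of $s^6$, $s^5$ and $s^4$ in (A), we get
\[
\Delta u=\delta(8s^2+2|Ay|^2),\qquad\text{and in particular}\quad12+2\tr A=8\delta.
\]
Let $g=\frac12\partial_s^2u=6s^2+y^\top Ay$. Since $u\star g\in\R u$ and $\Delta g$ is constant, the polynomial
\begin{align*}
\delta^{-1}g\Delta u-\nabla u\cdot\nabla g={}&s^2(8|Ay|^2-16\,y^\top Ay)-s(12C+2Ay\cdot\nabla C)\\
&+2(y^\top Ay)|Ay|^2-2Ay\cdot\nabla D
\end{align*}
is a multiple of $u$. It has no $s^4$ term, so it vanishes.

The coefficient of $s^2$ gives $A^2=2A$. Thus $Ay=2y'$ for an orthogonal splitting $y=(y',x'')$, say with $y'\in\R^{k-1}$. The coefficient of $s$ gives $y'\cdot\nabla C=-3C$. The operator $y'\cdot\nabla$ multiplies each monomial by a non-negative integer, so $C=0$. The last coefficient gives $y'\cdot\nabla D=4|y'|^4$, so $D=|y'|^4+D_0(x'')$. With $x'=(s,y')$, we now have $u=|x'|^4+D_0(x'')$ and $\Delta u=8\delta|x'|^2$. At $x'=0$, equation (A) gives $\nabla D_0=0$, so $D_0=0$. Finally, $\tr A=2(k-1)$ gives $\delta=(k+2)/2$, that is, $\lambda=-4/(k+2)$.
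\end{proof}

\end{document}
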